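\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\barRR}{\overline{\mathbb{R}}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Rel}{\mathfrak{R}}
\newcommand{\InfCond}[2]{\inf[\,#1\mid #2\,]}

\title{A Short Proof of the Sign Criterion\\
for Hidden Convexity in Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Minimizing a linear-quadratic function over the signs of its variables
  yields a function of their squares, called its conditional infimum.
  A theorem of Chancelier and De~Lara says that this function is convex
  exactly when one choice of signs makes all linear and off-diagonal
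  coefficients nonpositive. We give a short and self-contained proof, which
  rests on one fact: a piecewise affine function of one variable that has no
  corner is affine. The argument closes a gap in the original proof of
  necessity, and shows that convexity in each variable separately is enough.
  We also recover the applications to minimization problems.
\end{abstract}

\section{Introduction}

Some nonconvex minimization problems become convex once they are written in
suitable variables, a phenomenon known as hidden convexity \cite{BT}.
When the objective is $w'Aw+b'w$ and the constraints bear only on the squares
$x_i=w_i^2$, it is natural to minimize first over the signs of the~$w_i$, and
then over~$x$. The first minimization defines a function~$f(x)$, an instance of
what Chancelier and De~Lara \cite{CD21} call a conditional infimum.
Their general sufficient condition for hidden convexity
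\cite[Proposition~6]{CD21} asks that such a function be convex, and their main
theorem on the quadratic case \cite[Proposition~8]{CD21} tells exactly when
it is: $f$ is convex if and only if a change of signs of the variables makes
all the~$b_i$ and all the $A_{ij}$, $i\neq j$, nonpositive.
We review the two implications in turn.

Sufficiency is a term by term comparison, and we keep the argument
of~\cite{CD21}. Sign conditions of this kind were used earlier to prove that
semidefinite relaxations are exact, by Zhang~\cite{Zhang}, Kim and
Kojima~\cite{KK}, and Sojoudi and Lavaei~\cite{SL}.

Necessity is the substantial half. The proof in~\cite{CD21} uses a covering
argument to find a ball on which one choice of signs is optimal, and infers the
sign condition from convexity on that ball. We show by an example that this
inference fails. The same authors return to the equivalence in
\cite[\S3.1.3]{CD26}, in terms of block-signed pairs; the proof given there was
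not available to us, so that our comparison bears on~\cite{CD21} only.
Peregudin \cite[Example~3.3]{Peregudin} computes one $3\times3$ instance in which
the sign condition fails, and so does convexity along a line parallel to a
coordinate axis. Our proof works along such lines. It relies on the classical
principle that a convex function which is a minimum of finitely many smooth
functions has no corner (see \cite{CS} for the general theory, and
\cite[Sect.~7]{BLP} for a related test of nonconvexity).
Our contribution is to observe that, along these lines, the competing functions
are affine in~$|w_i|$ up to a common term, so that the optimal signs cannot
change at all. Reversing a single sign then gives all the required inequalities.

Sect.~\ref{sec:general} recalls the conditional infimum and proves the general
sufficient condition. Sect.~\ref{sec:quadratic} contains the theorem, its
proof and its consequences, and Sect.~\ref{sec:conclusion} concludes.
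No result from the references is used in the proofs.

\section{Conditional infimum and minimization problems}
\label{sec:general}

We write $\barRR=[-\infty,+\infty]$, $\RR_+=[0,+\infty[$ and
$\RR_{++}=\,]0,+\infty[$, and we agree that $\inf\emptyset=+\infty$.
Given two sets $\WW$, $\XX$ and a correspondence $\Rel\subset\WW\times\XX$, we set
$\Rel x=\{w\in\WW\mid (w,x)\in\Rel\}$ for $x\in\XX$, and
$\Rel C=\bigcup_{x\in C}\Rel x$ for $C\subset\XX$.

\begin{definition}[\cite{CD21}]
  The \emph{conditional infimum} of $h:\WW\to\barRR$ with respect to~$\Rel$ is
  the function
  \[
    \InfCond{h}{\Rel}(x)=\inf_{w\in\Rel x}h(w)\;,\quad\forall x\in\XX\;.
  \]
  When $\Rel$ is the graph of a mapping $\theta:\WW\to\XX$, it is denoted by
  $\InfCond{h}{\theta}$.
\end{definition}

In the terminology of~\cite{CD21}, a minimization problem displays
\emph{hidden convexity} when its value is the infimum of a convex function over
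a convex set. The next statement is \cite[Proposition~6]{CD21}.

\begin{proposition}
  \label{pr:general}
  Let $h:\WW\to\barRR$, $f=\InfCond{h}{\Rel}$ and $C\subset\XX$. Then
  \begin{equation}
    \inf_{w\in\Rel C}h(w)=\inf_{x\in C}f(x)\;.
    \label{eq:general}
  \end{equation}
  In particular, the problem on the left displays hidden convexity if $\XX$ is a
  vector space, $C$ is convex and $f$ is convex on~$C$.
  If $x^*$ minimizes $f$ over~$C$ and $w^*$ minimizes $h$ over~$\Rel x^*$, then
  $w^*$ minimizes $h$ over~$\Rel C$.
\end{proposition}

\begin{proof}
  The infimum over a union of sets is the infimum of the infima over these sets,
  which is~\eqref{eq:general}. For the last assertion, $w^*$ lies in~$\Rel C$,
  and $h(w^*)=f(x^*)$ is the common value in~\eqref{eq:general}.
\end{proof}

\section{The sign criterion in the quadratic case}
\label{sec:quadratic}

In~\S\ref{sec:functions}, we state and prove the theorem.
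In~\S\ref{sec:comparison}, we compare with~\cite{CD21}.
In~\S\ref{sec:problems}, we turn to minimization problems.

\subsection{Convexity of the conditional infimum of a linear-quadratic function}
\label{sec:functions}

Let $d\geq1$, let $A$ be a symmetric $d\times d$ real matrix and let $b\in\RR^d$.
With $'$ for transposition, we set, for $w\in\RR^d$,
\[
  q(w)=w'Aw+b'w\;,\qquad s(w)=(w_1^2,\ldots,w_d^2)\;,
\]
and we study $f=\InfCond{q}{s}:\RR^d\to\barRR$.
The product $\eta\cdot t$ of two vectors and the square root~$\sqrt{x}$ are taken
componentwise, and $\sum_{i\neq j}$ runs over ordered pairs.
The function~$f$ equals $+\infty$ outside~$\RR_+^d$ and, for all $t\in\RR_+^d$,
\begin{subequations}
  \begin{align}
    f\big(s(t)\big)&=\min_{\eta\in\{-1,1\}^d}q(\eta\cdot t)\;,
    \label{eq:min}
    \\
    \text{where}\quad
    q(\eta\cdot t)&=\sum_{i=1}^dA_{ii}t_i^2
    +\sum_{i\neq j}\eta_i\eta_jA_{ij}t_it_j+\sum_{i=1}^d\eta_ib_it_i\;.
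    \label{eq:expansion}
  \end{align}
\end{subequations}
We call a sign vector \emph{optimal at~$t$} if it attains the minimum
in~\eqref{eq:min}. Below, the equivalence between (a) and~(c) and the description
of~$f$ are those of \cite[Proposition~8]{CD21}; statement~(b) is an addition.

\begin{theorem}
  \label{th:main}
  The following statements are equivalent.
  \begin{enumerate}
  \item[(a)] The function $f=\InfCond{q}{s}$ is convex.
  \item[(b)] On $\RR_{++}^d$, the function $f$ is convex in each variable
    separately.
  \item[(c)] There exists $\varepsilon\in\{-1,1\}^d$ such that
    \begin{equation}
      \varepsilon_ib_i\leq0\;,\ \forall i\;,
      \qquad\text{and}\qquad
      \varepsilon_i\varepsilon_jA_{ij}\leq0\;,\ \forall i\neq j\;.
      \label{eq:signs}
    \end{equation}
  \end{enumerate}
  When they hold, $f$ is proper and lower semicontinuous, its effective domain
  is~$\RR_+^d$ and, for any $\varepsilon$ satisfying~\eqref{eq:signs} and any
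  $x\in\RR_+^d$,
  \begin{equation}
    f(x)=q(\varepsilon\cdot\sqrt{x})
    =\sum_{i=1}^dA_{ii}x_i-\sum_{i\neq j}|A_{ij}|\sqrt{x_ix_j}
    -\sum_{i=1}^d|b_i|\sqrt{x_i}\;.
    \label{eq:formula}
  \end{equation}
\end{theorem}

\begin{proof}
  It is clear that (a) implies~(b).
  \medskip

  \noindent$\bullet$
  First, assuming~(b), we show that one sign vector is optimal on the whole
  of~$\RR_{++}^d$. Fix an index~$i$ and positive numbers $t_j$, $j\neq i$, and
  let $t_i=r$ vary in~$\RR_{++}$. By~\eqref{eq:expansion}, each function
  $\ell_\eta(r)=q(\eta\cdot t)-A_{ii}r^2$ is affine, so that
  $\varphi=\min_\eta\ell_\eta$ is concave and piecewise affine.
  By~\eqref{eq:min}, we also have $\varphi(r)=g(r^2)-A_{ii}r^2$, where
  $g:x_i\mapsto f(t_1^2,\ldots,x_i,\ldots,t_d^2)$ is finite and convex
  on~$\RR_{++}$. Hence the right and left derivatives satisfy
  \begin{equation}
    0\;\geq\;\varphi'_+(r)-\varphi'_-(r)
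    \;=\;2r\big(g'_+(r^2)-g'_-(r^2)\big)\;\geq\;0\;,\quad\forall r>0\;.
    \label{eq:corner}
  \end{equation}
  Thus $\varphi$ has no corner, and is affine.
  Each $\ell_\eta-\varphi$ is then affine and nonnegative on the open
  interval~$\RR_{++}$, so it vanishes everywhere or nowhere.
  In other words, changing one coordinate of $t\in\RR_{++}^d$ does not change the
  set of optimal sign vectors. Changing the coordinates one after the other, we
  see that a vector~$\varepsilon$ which is optimal at $(1,\ldots,1)$ is optimal
  at every $t\in\RR_{++}^d$.
  \medskip

  \noindent$\bullet$
  Second, we deduce~(c). By~\eqref{eq:expansion}, reversing the single
  sign~$\varepsilon_i$ adds to $q(\varepsilon\cdot t)$ the quantity
  \begin{equation}
    -2t_i\Big(\varepsilon_ib_i
    +2\sum_{j:\,j\neq i}\varepsilon_i\varepsilon_jA_{ij}t_j\Big)\;.
    \label{eq:flip}
  \end{equation}
  By optimality, the expression in parentheses is nonpositive for all
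  $t\in\RR_{++}^d$. Letting all the~$t_j$ tend to~$0$ gives
  $\varepsilon_ib_i\leq0$, and letting one~$t_j$ tend to~$+\infty$ gives
  $\varepsilon_i\varepsilon_jA_{ij}\leq0$.
  \medskip

  \noindent$\bullet$
  Third, assuming~(c), we prove (a) and the remaining assertions.
  The choice $\eta=\varepsilon$ minimizes every term of~\eqref{eq:expansion},
  which gives~\eqref{eq:formula}.
  The function $\sqrt{uv}=\inf_{\lambda>0}(\lambda u+v/\lambda)/2$ is concave
  on~$\RR_+^2$, as an infimum of linear functions, and so is $\sqrt{u}$
  (take $v=1$). Therefore $f$ is finite, continuous and convex on the closed
  convex set~$\RR_+^d$. As it equals $+\infty$ elsewhere, it is proper, convex
  and lower semicontinuous.
\end{proof}

\subsection{Comparison with the original proof and statement}
\label{sec:comparison}

\paragraph{The proof of necessity.}
In~\cite{CD21}, the set $\RR_{++}^d$ is covered by the $2^d$ regions where the
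various sign vectors are optimal, and a minimal subcover provides a ball inside
one region. The sign condition is then read from the restrictions of the
corresponding formula to the coordinate axes and planes. However, this formula
is only known to be convex on the ball, which does not meet the boundary
of~$\RR_+^d$.

Convexity on such a ball is indeed not enough. Take $d=2$ and
$q(w)=(1+w_1+w_2)^2-1$, so that $A_{12}=1$ and $b=(2,2)$.
No sign vector satisfies~\eqref{eq:signs}. Yet, on the open set of the
$x\in\RR_{++}^2$ with $\sqrt{x_1}+\sqrt{x_2}<1$, the vector $(-1,-1)$ is optimal
at~$\sqrt{x}$, and
\[
  f(x)=\big(1-\sqrt{x_1}-\sqrt{x_2}\big)^2-1\;.
\]
Since the square of a nonnegative convex function is convex, $f$ is convex on
every ball in this set. The proof above detects nonconvexity at the points where
the optimal signs change. Here, with $i=1$ and $t_2=1/2$, we get
$\varphi(r)=\min\{-r-3/4,\,-3r+5/4\}$, which has a corner at $r=1$.

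\paragraph{The factorization.}
The statement of \cite[Proposition~8]{CD21} ends with the further claim that
\eqref{eq:signs} implies $q=f\circ s$. This is false as written: for $d=1$ and
$q(w)=w$, condition~\eqref{eq:signs} holds with $\varepsilon=-1$, whereas
$f(s(w))=-|w|$. What is true is that $q\geq f\circ s$ on~$\RR^d$, by definition
of~$f$, with equality on the orthant $\varepsilon\cdot\RR_+^d$,
by~\eqref{eq:formula}. Equality on all of~$\RR^d$ means that $q$ is invariant
under every change of signs. By~\eqref{eq:flip}, this happens exactly when $b=0$
and $A$ is diagonal.

\subsection{Application to linear-quadratic minimization problems}
\label{sec:problems}

We now recover the reduction of \cite[Proposition~9]{CD21}.

\begin{corollary}
  Suppose that $\varepsilon\in\{-1,1\}^d$ satisfies~\eqref{eq:signs}, and let
  $C\subset\RR_+^d$ be convex. Then
  \begin{equation}
    \inf\big\{w'Aw+b'w\bigm| w\in\RR^d,\ (w_1^2,\ldots,w_d^2)\in C\big\}
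    =\inf_{x\in C}f(x)\;,
    \label{eq:problem}
  \end{equation}
  where $f$ is the convex function~\eqref{eq:formula}. If $x^*$ solves the problem
  on the right, then $\varepsilon\cdot\sqrt{x^*}$ solves the problem on the left.
\end{corollary}

\begin{proof}
  Apply Proposition~\ref{pr:general} to $h=q$ and to the graph of~$s$.
  By~\eqref{eq:formula}, the point $\varepsilon\cdot\sqrt{x^*}$ minimizes $q$
  under the constraint $s(w)=x^*$.
\end{proof}

When the infimum on the right of~\eqref{eq:problem} is attained, this is the
strong hidden convexity of \cite[Definition~5]{CD21}. Attainment holds if $C$ is
nonempty and compact, but not in general (take $q(w)=-w^2$ and $C=\RR_+$).

The two special cases \cite[Corollaries~10 and~11]{CD21} follow.
To maximize $w'Mw$, where $M$ is symmetric with nonnegative off-diagonal entries,
take $A=-M$, $b=0$ and $\varepsilon=(1,\ldots,1)$.
To minimize $q$ under $l\leq w'Sw\leq u$, where $A$ and $S$ are diagonal, take
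$C=\{x\in\RR_+^d\mid l\leq\sum_iS_{ii}x_i\leq u\}$ and any signs such that
$\varepsilon_ib_i\leq0$.

\section{Conclusion}
\label{sec:conclusion}

We have reduced the necessity of the sign condition to one comparison of
one-sided derivatives and one reversal of sign. Convexity enters only through the
last inequality in~\eqref{eq:corner}, which also holds when $g$ is
differentiable. Hence, by the same proof and by~\eqref{eq:formula}, the
statements of Theorem~\ref{th:main} are also equivalent to the existence of the
partial derivatives of~$f$ throughout~$\RR_{++}^d$.

The first step of the proof reaches beyond degree two. It applies without change
when $q(w)-\sum_iA_{ii}w_i^2$ is any polynomial that is affine in each variable:
for such functions too, the conditional infimum with respect to~$s$ can be convex
only if a single sign vector is optimal throughout~$\RR_{++}^d$.

\begin{thebibliography}{9}

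\bibitem{BLP}
H.~H. Bauschke, Y.~Lucet and H.~M. Phan.
On the convexity of piecewise-defined functions.
\emph{ESAIM: Control, Optimisation and Calculus of Variations},
22(3):728--742, 2016.

\bibitem{BT}
A.~Ben-Tal and M.~Teboulle.
Hidden convexity in some nonconvex quadratically constrained quadratic
programming.
\emph{Mathematical Programming}, 72:51--63, 1996.

\bibitem{CS}
P.~Cannarsa and C.~Sinestrari.
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser, 2004.

\bibitem{CD21}
J.-P. Chancelier and M.~De~Lara.
Conditional infimum and hidden convexity in optimization.
arXiv:2104.05266, April 2021.

\bibitem{CD26}
J.-P. Chancelier and M.~De~Lara.
Conditional infimum, hidden convexity and S-procedure.
arXiv:2609.24661, September 2026.

\bibitem{KK}
S.~Kim and M.~Kojima.
Exact solutions of some nonconvex quadratic optimization problems via SDP and
SOCP relaxations.
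\emph{Computational Optimization and Applications}, 26:143--154, 2003.

\bibitem{Peregudin}
A.~Peregudin.
Sharp quadratic majorants of weighted power means of quadratic forms.
arXiv:2609.39921, 2026.

\bibitem{SL}
S.~Sojoudi and J.~Lavaei.
Exactness of semidefinite relaxations for nonlinear optimization problems with
underlying graph structure.
\emph{SIAM Journal on Optimization}, 24(4):1746--1778, 2014.

\bibitem{Zhang}
S.~Zhang.
Quadratic maximization and semidefinite relaxation.
\emph{Mathematical Programming}, 87:453--465, 2000.

\end{thebibliography}

\end{document}
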